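# Version Age-Optimal Cached Updates in Memoryless Gossiping Networks: Separation, Universal Thresholds, and the Worst-Case Price of Anonymous Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator answers the requests of a gossiping network either from its cache or with a fresh sample from an energy harvesting sensor. For the average Version Age of Information (AoI) of a unidirectional ring, Delfani and Pappas showed that the optimal decision ignores the ages of the nodes and has a threshold form. We keep their memoryless source, energy and request model. We extend their result to every gossip process that is i.i.d. over time, and to a class of costs that includes capped, polynomial and worst-node ages.

For the uncapped weighted average age we prove more. If the aggregator is not told which node is asking, one threshold table minimizes the age of every node in every such network with a given total request probability. We determine the exact worst-case ratio between the cost of this table and the optimal cost when the requester is known. The ratio is always below $2$. It is below the golden ratio $\varphi$ whenever the average age with unlimited energy exceeds $1/\varphi$. Both bounds hold for every battery size, and neither constant can be lowered, even on rings.

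## I. Introduction

The Version AoI of a node counts the source changes that the node has missed [2]. When the source is measured by an energy harvesting sensor, staleness has two causes. Energy limits how often a new version can be fetched, and the network limits how quickly a fetched version spreads.

Delfani and Pappas [1] combined both effects in a Markov Decision Process (MDP). In their model, a caching aggregator serves random requests from $K$ nodes that gossip on a unidirectional ring. Their Theorems 1 and 2 state that the optimal action does not depend on the node ages, and that it is given by a battery-dependent threshold on the age of the cache. Their Appendix E argues that this structure persists when the index of the requester is observed.

These results leave three questions open. Which networks and costs have this structure? How do the thresholds, which [1] computes on a state space exponential in $K$, depend on the network? How much is lost by leaving the requester out of the state? We give a broad sufficient condition for the first question, and answer the other two for the uncapped weighted average age.

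### A. Related Works

Yates [2] computed the Version AoI of uncontrolled gossip by a recursion over sets of nodes. For controlled systems with a single entry node, the downstream average age equals the age at the entry node plus a constant. This was shown for a ring with deterministic links in [3] and for a line of erasure links in [4]. Optimal thresholds under an average rate constraint are derived in [4], [5]. In our setting, cached and fresh packets enter at randomly varying nodes and compete along random paths.

Hasan and Arafa [6], [7] prove threshold properties for two gossiping receivers and for fully connected networks. Their transmitter chooses the receiver and pays a price for each action, and the sampling threshold is obtained for fixed receiver ages. They do not model a battery or exogenous requests.

For one destination and Poisson energy arrivals, optimal thresholds that decrease with the battery level are known [8], [9]. Threshold policies for on-demand AoI at a cache are studied in [10]. We need a slotted, request-driven form of these facts, and prove it as a tool.

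Our proofs use potential-based cost shaping [11], the vanishing discount method [12], and the classical convex-order comparison between increasing failure rate laws and memoryless laws [13].

### B. Contributions

- **Separation (Theorem 1).** For every time-i.i.d. gossip process and every layered cost (defined in Section II-B), the problem reduces exactly to an MDP on the battery level and the cache age. A threshold policy is optimal, with thresholds nonincreasing in the battery level.
- **Universality (Theorem 2).** For anonymous requests and the uncapped weighted average age, the thresholds depend on the network only through its total request probability. They minimize the average age of all nodes simultaneously.
- **Exact price of anonymity (Theorem 3 and Corollary 1).** For the same cost, we find the exact worst-case gain from observing the requester, given the source rate, the request rate and the mean dissemination delay. The sharp constants $2$ and $\varphi=(1+\sqrt5)/2$ follow.

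## II. System Model and Problem Formulation

Time is slotted, the nodes form the set $\mathcal K=\{1,\dots,K\}$, and the battery holds at most $B\ge1$ units. Four mutually independent i.i.d. sequences drive the system.

- *Energy arrivals:* $e(t)$ is Bernoulli with mean $\beta\in(0,1)$.
- *Source changes:* $z(t)$ is Bernoulli with mean $p\in(0,1]$. We write $Z_t=\sum_{i<t}z(i)$.
- *Requests:* $r(t)=k\in\mathcal K$ with probability $q_k>0$. There is no request, $r(t)=0$, with probability $q_0=1-q$, where $q=\sum_{k\in\mathcal K}q_k$.
- *Gossip:* node $k$ hears the nodes in a random set $\mathcal N_k(t)$ that contains $k$. The joint law of $(\mathcal N_1(t),\dots,\mathcal N_K(t))$ is arbitrary.

The ring of [1] has $\mathcal N_k=\{k-1,k\}$ with probability $\lambda_k$ and $\mathcal N_k=\{k\}$ otherwise, independently over $k$ and with indices modulo $K$.

### A. Markov Decision Process Formulation

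**States and actions.** The state consists of the battery level $b$, the cache age $\Delta_C$ and the node ages $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_K)$. The action $a(t)=1$ fetches a fresh update. It requires $r(t)\ne0$ and $b(t)\ge1$. The cache age after the decision is $X(t)=(1-a(t))\Delta_C(t)$.

**Transitions.** We have
$$
b(t+1)=\min\{b(t)-a(t)+e(t),B\},\qquad \Delta_C(t+1)=X(t)+z(t),
$$
$$
\Delta_k(t+1)=Y_k(t)+z(t),\qquad
Y_k(t)=\begin{cases}X(t),&k=r(t),\\ \min_{j\in\mathcal N_k(t)}\Delta_j(t),&k\neq r(t).\end{cases}
$$
As in [1], a state is *causal* if $\Delta_k\ge\Delta_C$ for all $k$. The transitions preserve this property, and we assume it of the initial state.

**Policies.** A policy may randomize and may use all parameters, the entire past and the current state. An *informed* policy also sees $r(t)$. An *anonymous* policy sees only whether $r(t)\ne0$. These are the information patterns of [1, Appendix E] and of the main formulation of [1], respectively.

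**Objective.** For a cost $c$, we minimize
$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\,c(\boldsymbol\Delta(t)).
$$
The optimal values over the two classes are denoted by $J_{\rm in}$ and $J_{\rm an}$.

### B. Layered Costs

**Definition.** Let $U_\ell(\boldsymbol\Delta)=\{k:\Delta_k\ge\ell\}$. A cost is *layered* if
$$
c(\boldsymbol\Delta)=\sum_{\ell\ge1}f_\ell(U_\ell(\boldsymbol\Delta)),
$$
where each set function $f_\ell$ is nondecreasing with $f_\ell(\emptyset)=0$, and if there are constants $M,\nu$ such that
$$
c(\boldsymbol\Delta+j\mathbf 1)\le M(1+j)^\nu\,(1+c(\boldsymbol\Delta))\qquad\text{for all }\boldsymbol\Delta\text{ and }j\ge0. \tag{1}
$$

For example, let $\psi(x)$ be a positive power of $x$, or $\min\{x,\Delta_{\max}\}$, or the indicator that $x$ exceeds a deadline. Then $\sum_k\mu_k\psi(\Delta_k)$ with $\mu_k\ge0$ is layered, with $f_\ell(U)=(\psi(\ell)-\psi(\ell-1))\sum_{k\in U}\mu_k$. So is $\psi$ of the $i$-th largest age, with $\mathbb 1\{|U|\ge i\}$ in place of the last sum.

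The model in [1] caps the ages at $\Delta_{\max}$, while its transition equations are written without the cap. Capping commutes with taking minima, so the capped model corresponds to $\psi(x)=\min\{x,\Delta_{\max}\}$. Theorem 1 covers both readings.

## III. Analytical Results

### A. Separation of the Network from the Battery

Suppose that the aggregator holds a certain version and that the nodes in $U$ lack it. One slot later, the nodes lacking it are
$$
F(U)=\{k\ne r:\mathcal N_k\subseteq U\}\subseteq U.
$$
Let $U^0=U$, and obtain $U^{t+1}$ from $U^t$ by applying the map $F$ of slot $t$. Define
$$
g_\ell(U)=E\sum_{t\ge0}f_{\ell+Z_t}(U^t),\qquad \bar g_\ell=(1-p)g_\ell+p\,g_{\ell+1},
$$
$$
\Phi(\boldsymbol\Delta)=\sum_{\ell\ge1}g_\ell(U_\ell(\boldsymbol\Delta)),\qquad
\kappa_r(x)=\sum_{\ell=1}^{x}\big[\bar g_\ell(\mathcal K)-\bar g_\ell(\mathcal K\setminus\{r\})\big].
$$
None of these quantities depends on the battery or on the policy. Note that $\kappa_0=0$.

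**Proposition 1.** *For a layered cost, $0\le\Phi\le M'(1+c)$ for some constant $M'$. Each $\kappa_r$ is nondecreasing and polynomially bounded, with $\kappa_r(0)=0$. Under every policy,*
$$
E\,c(\boldsymbol\Delta(t))=p\,g_1(\mathcal K)+E\,\kappa_{r(t)}(X(t))+E\,\Phi(\boldsymbol\Delta(t))-E\,\Phi(\boldsymbol\Delta(t+1)). \tag{2}
$$

*Proof:* See Appendix A. ∎

Identity (2) leads to a *reduced problem* with state $(b,x)=(b,\Delta_C)$. A request of type $r$ arrives with probability $q_r$. Serving it from the cache costs $\kappa_r(x)$, and serving it with a fresh update costs nothing. For anonymous policies there is a single type, with probability $q$ and penalty $\sum_{k\in\mathcal K}(q_k/q)\kappa_k$.

**Lemma 1.** *For every such reduced problem there are a number $A\ge0$ and a polynomially bounded function $V\ge0$ satisfying*
$$
A+V(b,x)=q_0W(b,x)+\sum_{r\ne0}q_r\min\{\kappa_r(x)+W(b,x),\,W(b-1,0)\}, \tag{3}
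$$
*where $W(b,x)=E\,V(\min\{b+e,B\},x+z)$ and $W(-1,0)=\infty$. They have the following properties.*

*(a) $W(\cdot,0)$ is convex and nonincreasing, and $W(b,x)\le W(b-1,0)$ for all $b,x$.*

*(b) The thresholds*
$$
\theta_r(b)=\min\{x:\kappa_r(x)+W(b,x)>W(b-1,0)\}
$$
*lie in $\{1,2,\dots,\infty\}$ and are nonincreasing in $b$. Updating exactly when $x\ge\theta_r(b)$ attains the minimum in (3) and has average cost $A$.*

*(c) Every policy satisfies $\limsup_{\alpha\uparrow1}(1-\alpha)\sum_t\alpha^tE\,\kappa_{r(t)}(X(t))\ge A$.*

*Proof:* See Appendix B. ∎

**Theorem 1.** *Consider any network of Section II, any layered cost, and either policy class. From every causal state, the optimal cost is $p\,g_1(\mathcal K)+A$, where $A$ is the value of the corresponding reduced problem.*

*It is attained by updating at a request exactly when $\Delta_C\ge\theta(b)$ in the anonymous case, and when $\Delta_C\ge\theta_r(b)$ in the informed case. The thresholds do not depend on the node ages and are nonincreasing in $b$. If $f_\ell=0$ for $\ell>\Delta_{\max}$, the policy depends on $\Delta_C$ only through $\min\{\Delta_C,\Delta_{\max}\}$.*

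*Proof:* See Appendix C. ∎

Thus, once the penalties are known, the capped problem needs $(B+1)(\Delta_{\max}+1)$ states for any $K$. Monotonicity of the cost alone does not make the Bellman-optimal action independent of the node ages. Appendix C ends with a two-node example.

### B. Universal Thresholds

From now on the cost is the uncapped weighted average
$$
c(\boldsymbol\Delta)=\sum_k\mu_k\Delta_k,\qquad \mu_k\ge0,\qquad \sum_k\mu_k=1. \tag{4}
$$
With $U^0=\mathcal K$, put
$$
d_k=\sum_{t\ge0}P(k\in U^t),\qquad d=\sum_k\mu_kd_k,\qquad m=1/q.
$$
Here $d_k$ is the mean time that a version held only by the aggregator needs to reach node $k$. No node obtains it before the first request, so $1\le m\le d$. By (2), $pd$ is the average age that the network would have with unlimited energy.

For $s\ge1$, let $\mathcal P(s)$ be the reduced problem with one request type, of probability $1/s$ and penalty $sx$. Write $A(s)$, $V_s$, $W_s$ and $\theta^{(s)}$ for the objects of Lemma 1. They depend only on $(B,\beta,p,s)$.

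**Theorem 2.** *For the cost (4) and every network of Section II, the following hold.*

*(a) $J_{\rm an}=pd+A(m)$. The threshold policy $\theta^{(m)}$ gives each node $k$ the average age $pd_k+A(m)$, and no anonymous policy gives that node less.*

*(b) $J_{\rm in}\ge pd+A(d)$. For every pair $1\le m\le d$, equality holds for some weighted network with at most two nodes.*

*Proof:* See Appendix D. ∎

The independence statement of [1] holds for fixed $\lambda_k$ and $q_k$. Part (a) removes the dependence on the gossip probabilities, the topology, the number of nodes, the weights, and the way $q$ is split among the nodes.

### C. The Price of Anonymous Requests

Let $\Lambda:[0,\infty)\to[0,\infty)$ be the piecewise linear function with $\Lambda(n)=n(n-1)/2$ at the integers. It is convex and nondecreasing.

**Theorem 3.** *Consider the cost (4). Fix $p\in(0,1]$ and $1\le m\le d$, and put $u=p(d-m)$ and $y=p(d-1)$. Then*
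$$
\sup\frac{J_{\rm an}}{J_{\rm in}}=R(p,m,d):=\max_{n\in\{1,2,\dots\}}\frac{\Lambda(n+u)+pd\,(n+y)}{\Lambda(n)+pd\,(n+y)}. \tag{5}
$$
*The supremum is over all $B\ge1$, all $\beta\in(0,1)$, and all networks and weights with the given $m$ and $d$.*

*Proof:* See Appendix E. ∎

The upper bound converts the optimal policy of $\mathcal P(d)$ into a policy for $\mathcal P(m)$. In $\mathcal P(d)$, a geometric wait separates the threshold crossing from the update. We replace part of this wait by a delay in which the number of source changes is as nearly constant as possible. The total wait keeps its mean and becomes smaller in the convex order. Since the value function is convex in the battery level, the comparison holds for every finite $B$ with no error term.

**Corollary 1.** *For the cost (4), with $v=pd$,*
$$
\frac{J_{\rm an}}{J_{\rm in}}\le R^*(v):=1+\max_{n\ge1}\frac{nv+\Lambda(v)}{\Lambda(n)+nv+v^2}.
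$$
*We have $R^*(v)=\frac{2+v}{1+v}$ for $v\le1$, $R^*(v)<\varphi$ for $v\ge1$, and $R^*(v)\to\varphi$ as $v\to\infty$. Consequently,*
$$
J_{\rm an}<2J_{\rm in}\ \text{ always},\qquad J_{\rm an}<\varphi J_{\rm in}\ \text{ if } pd>1/\varphi .
$$
*For each $v>0$ there is a sequence of systems on unidirectional rings with equal weights along which $pd\to v$ and $\liminf J_{\rm an}/J_{\rm in}\ge R^*(v)$. Hence neither $2$ nor $\varphi$ can be lowered, even on these rings.*

*Proof:* See Appendix F. ∎

## IV. Numerical Results

This section evaluates the formulas above. No proof relies on it.

### A. The Impact of the Ring Parameters

On a ring, let $d_{k,j}=\sum_tP(I\subseteq U^t)$ for the arc $I=\{k-j+1,\dots,k\}$, so that $d_k=d_{k,1}$. Put $Q=\sum_{i\in I}q_i$ and $\lambda=\lambda_{k-j+1}$. Conditioning on the most recent slot gives a slotted form of the recursion in [2]:
$$
d_{k,K}=\frac1q,\qquad d_{k,j}=\frac{1+(1-Q)\lambda\,d_{k,j+1}}{Q+(1-Q)\lambda}\quad(j<K).
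$$

Take the parameters $(q_1,q_2,q_3)=(0.1,0.2,0.3)$, $\lambda_k=0.2$ and $p=0.5$ of [1], with equal weights and no cap. Then $(d_1,d_2,d_3)\approx(5.055,4.024,2.891)$ and $J_{\rm an}\approx1.995+A(5/3)$. Changing the $\lambda_k$ changes only the first term. Formula (5) gives $R\approx1.312$, which bounds $J_{\rm an}/J_{\rm in}$ for all $B$ and $\beta$.

### B. The Impact of $pd$ on the Price of Anonymity

| $v=pd$ | $\to0$ | 0.1 | 0.5 | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $R^*(v)$ | 2 | 1.909 | 1.667 | 1.500 | 1.556 | 1.588 | 1.602 | 1.618 |

The price is not monotone in $v$. Ratios close to $2$ require a source that rarely changes while a version is spreading.

## V. Conclusion

For memoryless gossip and layered costs, the network affects the aggregator only through a penalty for serving a stale packet. For anonymous requests and the uncapped weighted average age, this penalty depends only on the total request probability. One threshold table is then optimal for all topologies, and (5) gives its exact worst-case ratio to the best informed policy. For capped or nonlinear costs the penalty can depend on the network, and we have not determined the price of anonymity in those cases.

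## References

[1] E. Delfani and N. Pappas, "Version age-optimal cached status updates in a gossiping network with energy harvesting sensor," arXiv:2311.01909, 2023. A journal version appeared in *IEEE Trans. Commun.*; our comparisons refer to the arXiv text.

[2] R. D. Yates, "The age of gossip in networks," in *IEEE ISIT*, 2021.

[3] E. Delfani and N. Pappas, "Semantics-aware updates from remote energy harvesting devices to interconnected LEO satellites," arXiv:2502.07069, 2025.

[4] E. Delfani and N. Pappas, "From timestamps to versions: Version AoI in single- and multi-hop networks," arXiv:2507.23433, 2025.

[5] E. Delfani and N. Pappas, "Version-aware communication in multi-hop IoT networks with feedback," arXiv:2607.04996, 2026.

[6] I. Hasan and A. Arafa, "Semantic freshness optimal sampling and transmission for gossiping receivers," arXiv:2608.31140, 2026.

[7] I. Hasan and A. Arafa, "Optimal sampling and transmission policy for information freshness in gossip networks," arXiv:2611.10952, 2026.

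[8] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," *J. Commun. Netw.*, vol. 21, no. 3, pp. 280–294, 2019.

[9] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, pp. 534–556, 2020.

[10] M. Hatami, M. Leinonen, and M. Codreanu, "AoI minimization in status update control with energy harvesting sensors," *IEEE Trans. Commun.*, vol. 69, no. 12, pp. 8335–8351, 2021.

[11] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *ICML*, 1999.

[12] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Oper. Res.*, vol. 37, no. 4, pp. 626–633, 1989.

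[13] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

## Appendix A: Proof of Proposition 1

The set $U^t$ is empty once every node has made a request. This fails to happen within $t$ slots with probability at most $K(1-\min_kq_k)^t$. Moreover, $U^t\subseteq U^0$, and for $j\le t$,
$$
\sum_\ell f_{\ell+j}(U_\ell(\boldsymbol\Delta))\le c(\boldsymbol\Delta+j\mathbf 1)\le c(\boldsymbol\Delta+t\mathbf 1).
$$
Hence (1) gives
$$
\Phi(\boldsymbol\Delta)\le\sum_{t\ge0}K(1-\min_kq_k)^t\,c(\boldsymbol\Delta+t\mathbf 1)\le M'(1+c(\boldsymbol\Delta)).
$$
In particular, $g_\ell(\mathcal K)\le\Phi(\ell\mathbf 1)$ is finite. The map $F$ preserves inclusion, so each $g_\ell$ is nondecreasing. Therefore $\kappa_r$ is nondecreasing, and $\kappa_r(x)\le\Phi((x+1)\mathbf 1)$ is polynomially bounded.

Conditioning on the first slot gives
$$
g_\ell(U)=f_\ell(U)+E\,\bar g_\ell(F(U)). \tag{6}
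$$
Now fix a slot and drop the time index. Averaging over $z$, which is independent of $\mathbf Y$, yields
$$
E_z\,\Phi(\mathbf Y+z\mathbf 1)=p\,g_1(\mathcal K)+\sum_{\ell\ge1}\bar g_\ell(U_\ell(\mathbf Y)).
$$

*Case 1: $\ell>X$.* The requester, if there is one, is not in $U_\ell(\mathbf Y)$. Any other node $k$ is in this set exactly when $\mathcal N_k\subseteq U_\ell(\boldsymbol\Delta)$. Thus $U_\ell(\mathbf Y)=F(U_\ell(\boldsymbol\Delta))$.

*Case 2: $\ell\le X$.* Causality gives $U_\ell(\mathbf Y)=U_\ell(\boldsymbol\Delta)=\mathcal K$, whereas $F(U_\ell(\boldsymbol\Delta))=\mathcal K\setminus\{r\}$.

Together, the two cases give
$$
\sum_\ell\bar g_\ell(U_\ell(\mathbf Y))=\sum_\ell\bar g_\ell(F(U_\ell(\boldsymbol\Delta)))+\kappa_r(X).
$$
The sum on the right does not involve the action. By (6), its conditional mean given $\boldsymbol\Delta$ is $\Phi(\boldsymbol\Delta)-c(\boldsymbol\Delta)$. This proves (2). ∎

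## Appendix B: Proof of Lemma 1

*Step 1: an invariant class.* For a function $h$ on $\{0,\dots,B\}\times\{0,1,\dots\}$, put $Dh(b,x)=h(b-1,x)-h(b,x)$ for $1\le b\le B$. Let $\mathcal C$ be the class of functions such that $h$ and $Dh$ are nondecreasing in $x$, $Dh\ge0$, and
$$
Dh(b+1,x)\le Dh(b,0)\qquad(1\le b<B,\ x\ge0). \tag{7}
$$
This class is closed under nonnegative linear combinations, addition of constants and pointwise limits.

It is closed under $h\mapsto h(b,x+1)$, because $Dh(b,0)\le Dh(b,1)$. It is also closed under $h\mapsto h(\min\{b+1,B\},x)$, which shifts $Dh$ by one battery level and makes it zero at $b=B$.

Next let $h\in\mathcal C$ and $Q(b,x)=\min\{\kappa_r(x)+h(b,x),h(b-1,0)\}$, with $h(-1,0)=\infty$. Clearly $Q$ is nondecreasing in $x$. For $b\ge1$ put
$$
\zeta=\kappa_r(x)+h(b-1,x)-h(b-1,0),\qquad l=Dh(b,x),\qquad L=Dh(b-1,0),
$$
with $L=\infty$ if $b=1$. Since $l\le L$,
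$$
DQ(b,x)=\min\{\zeta,L\}-\min\{\zeta-l,0\}=\max\{l,\min\{\zeta,L\}\}.
$$
This is nonnegative, nondecreasing in $x$ and at most $L$. At $x=0$ we have $\zeta=0$, so $DQ(b,0)=Dh(b,0)$. For $b\ge2$ it follows that $DQ(b,x)\le L=DQ(b-1,0)$. Hence $Q\in\mathcal C$.

*Step 2: the discounted problem.* Let $V^\alpha$ be the optimal $\alpha$-discounted cost, and let $W^\alpha(b,x)=\alpha E\,V^\alpha(\min\{b+e,B\},x+z)$. The costs are nonnegative and polynomially bounded, and the action set is finite. Thus $V^\alpha$ is finite and is the limit of value iteration started from zero. By Step 1, $V^\alpha,W^\alpha\in\mathcal C$.

From a post-decision state $(b,x)$ with $b\ge1$, update at the next request. This reaches a post-decision state $(b'-1,0)$ with $b'\ge b$ at no cost. Since $W^\alpha$ is nonnegative and nonincreasing in $b$,
$$
W^\alpha(b,x)\le W^\alpha(b-1,0). \tag{8}
$$

*Step 3: vanishing discount.* Monotonicity gives $V^\alpha\ge V^\alpha(B,0)=\alpha E\,V^\alpha(B,z)$.

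Consider the policy that updates at every request that finds the battery full, until such an update coincides with an energy arrival. The time this takes has a geometric tail, uniformly in the initial state, and the next state is distributed as $(B,z)$. Hence, for a constant $M_1$ independent of $\alpha$,
$$
0\le V^\alpha(b,x)-V^\alpha(B,0)\le M_1(1+x)^\nu .
$$
Averaging this inequality at $(B,z)$ gives $(1-\alpha)E\,V^\alpha(B,z)\le2^\nu M_1$.

Along a sequence $\alpha\uparrow1$, we may therefore assume that $(1-\alpha)V^\alpha(B,0)\to A$ and that $V^\alpha-V^\alpha(B,0)\to V$ pointwise. Each discounted Bellman equation involves finitely many states, so it passes to the limit (3). We have $W\in\mathcal C$, and (7) and (8) give (a). Since $(1-\alpha)V^\alpha\to A$ at every state along this sequence, (c) holds.

*Step 4: thresholds.* The quantity $\kappa_r(x)+W(b,x)-W(b-1,0)$ is nonpositive at $x=0$ and nondecreasing in $x$. Its increment in $b\ge1$ is $DW(b,0)-DW(b+1,x)\ge0$. This proves the statements about $\theta_r$.

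Summing (3) along the threshold policy and using $V\ge0$ shows that its average cost is at most $A$. For a nonnegative sequence, the upper Abel limit is at most the upper Cesàro limit. So (c) shows that the cost equals $A$. ∎

## Appendix C: Proof of Theorem 1

Under an anonymous policy, $X(t)$ is independent of $r(t)$ given $r(t)\neq0$. Thus $\kappa_{r(t)}$ in (2) may be replaced by the averaged penalty. In either class, a policy of the full problem is a randomized, history-dependent policy of the reduced problem, because its additional observations are independent of the future inputs.

For the threshold policy, sum (2) over $t<T$. Since $\Phi\ge0$, its average cost is at most $p\,g_1(\mathcal K)+A$.

Conversely, let a policy have finite average cost $J$, and put $\Phi_t=E\,\Phi(\boldsymbol\Delta(t))$. The upper Abel limit of $E\,c(\boldsymbol\Delta(t))$ is at most $J$, and $\Phi\le M'(1+c)$. Hence
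$$
\sum_t\alpha^t(\Phi_t-\Phi_{t+1})=\Phi_0-(1-\alpha)\sum_t\alpha^t\Phi_{t+1}
$$
stays bounded as $\alpha\uparrow1$. Multiply (2) by $(1-\alpha)\alpha^t$ and sum over $t$. Lemma 1(c) gives $J\ge p\,g_1(\mathcal K)+A$.

If $f_\ell=0$ for $\ell>\Delta_{\max}$, then each $\kappa_r$ is constant on $x\ge\Delta_{\max}$. By induction, so is every value iterate, and hence so are $W$ and the optimal action. ∎

**Example (a monotone cost without separation).** Take two nodes without gossip, informed policies, and
$$
p=B=1,\qquad \beta=\tfrac34,\qquad q_1=\tfrac12,\qquad q_2=\tfrac1{10},\qquad c=\mathbb 1\{\Delta_1\ge2,\ \Delta_2\ge3\}.
$$
With all other actions fixed, an update affects only the next two costs. Suppose that node 1 asks in slot $0$, when $b=\Delta_C=1$.

If $\boldsymbol\Delta=(1,2)$, updating saves one unit in slot $1$. The updating controller can then copy the idle one. It has to skip at most one update, and only if $e(0)=0$. Its discounted gain is at least $\alpha-\frac14\cdot2\alpha^2\ge\alpha/2$.

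If $\boldsymbol\Delta=(2,1)$, both actions give cost zero in slot $1$. The idle controller can copy the updating one. It loses at most one unit, in slot $2$, and only if $r(1)=2$. When $e(0)=0$ and $r(1)=1$, it makes an extra update and saves one unit in slot $2$, after which the two batteries agree. Its gain is at least $\alpha^2(\frac18-\frac1{10})$.

The Bellman-optimal action therefore depends on the node ages, for every discount factor and in the vanishing discount limit.

## Appendix D: Proof of Theorem 2

For the cost (4), $g_\ell=g$ does not depend on $\ell$, and $g(\mathcal K)=d$. Hence $\kappa_r(x)=w_rx$ with $w_r=d-g(\mathcal K\setminus\{r\})$. Monotonicity of $g$, and (6) at $U=\mathcal K$, give
$$
0\le w_r\le d,\qquad \sum_{r\in\mathcal K}q_rw_r=1. \tag{9}
$$

(a) By (9), the anonymous penalty is $mx$. The reduced problem is therefore $\mathcal P(m)$, whatever the network and the weights. Theorem 1 gives $J_{\rm an}=pd+A(m)$. Putting all the weight on node $k$ gives the statement for that node.

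(b) Let $H=W_d(b-1,0)-W_d(b,x)$. By Lemma 1(a), $H\in[0,\infty]$. Since $w_r\le d$, we have $\min\{w_rx,H\}\ge(w_r/d)\min\{dx,H\}$. From (3) and (9),
$$
A(d)+V_d(b,x)=W_d(b,x)+\frac1d\min\{dx,H\}\le W_d(b,x)+\sum_{r\in\mathcal K}q_r\min\{w_rx,H\}.
$$
The right side is the Bellman operator of the informed reduced problem applied to $V_d$. Summing along the optimal threshold policy of that problem gives
$$
TA(d)\le\sum_{t<T}E\,\kappa_{r(t)}(X(t))+E\,V_d(b(T),\Delta_C(T)).
$$

Some type $r$ has $w_r>0$, and hence $\theta_r(1)<\infty$. Whenever $\Delta_C\ge\theta_r(1)$, an update occurs within two slots with probability at least $\beta q_r$. So $\Delta_C(T)$ has a geometric tail uniformly in $T$, and the last term is bounded. Dividing by $T$ and applying Theorem 1 gives $J_{\rm in}\ge pd+A(d)$.

For equality, take no gossip and
$$
q_1=\frac1d,\qquad q_2=\frac1m-\frac1d,\qquad (\mu_1,\mu_2)=(1,0), \tag{10}
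$$
omitting node 2 if $m=d$. Then $w_1=d$ and $w_2=0$. Applying $\theta^{(d)}$ to the requests of node 1, and never updating otherwise, costs $pd+A(d)$. ∎

## Appendix E: Proof of Theorem 3

Let $G_\gamma$ denote a geometric variable on $\{0,1,\dots\}$ with mean $\gamma$.

A *cycle* of $\mathcal P(s)$ starts in slot $0$ from a post-decision state $(b,0)$ with $0\le b<B$. A *rule* assigns to each $b$ a time $\sigma\ge1$ with a geometric tail and $b(\sigma)\ge1$. The event $\{\sigma\le t\}$ must be determined by the energy arrivals and source changes before slot $t$, together with independent randomization. The cycle ends with an update at the first request in a slot $t\ge\sigma$.

Write $N=\Delta_C(\sigma)=Z_\sigma$, and let $b^+$ be the battery level just after the update. A rule makes $b\mapsto b^+$ a finite Markov chain. We write $\bar E$ for the expectation when $b$ is drawn from a stationary law of this chain.

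Between updates, both $b(t)$ and $\Delta_C(t)$ are nondecreasing, so the condition $\Delta_C(t)\ge\theta^{(s)}(b(t))$ persists once it holds. The optimal policy of $\mathcal P(s)$ is therefore the rule
$$
\sigma_s=\min\{t\ge1:\Delta_C(t)\ge\theta^{(s)}(b(t))\}.
$$
It has $N\ge1$, and it has a geometric tail because $\theta^{(s)}(1)<\infty$.

**Lemma 2.** *Every rule in $\mathcal P(s)$ satisfies*
$$
pW_s(b,0)\le E\big[\Lambda(N)-A(s)\big(N+p(s-1)\big)\big]+p\,E\,W_s(b^+,0), \tag{11}
$$
$$
A(s)\le\frac{\bar E\,\Lambda(N)}{\bar E N+p(s-1)}. \tag{12}
$$
*Both are equalities for $\sigma_s$.*

*Proof:* Since $\sigma$ is independent of the requests, the update occurs in slot $\sigma+G_{s-1}$, where $G_{s-1}$ is independent of $\sigma$ and of the energy and source processes. For the same reason, the expected penalty of the cycle is $E\sum_{t<\sigma}Z_t$.

We have $\Lambda(Z_{t+1})-\Lambda(Z_t)=z(t)Z_t$, and $z(t)$ is independent of $(Z_t,\mathbb 1\{\sigma>t\})$. So the expected penalty equals $E\Lambda(N)/p$. Similarly, $E\sigma=EN/p$.

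Now sum (3) over the slots $1,\dots,\sigma+G_{s-1}$. Optional stopping applies because the cycle length has a geometric tail and all terms are polynomially bounded. This gives (11), with equality when every action attains the minimum in (3). Averaging over the stationary law cancels the terms in $W_s$ and gives (12). ∎

Write $\xi\le_{\rm cx}\xi'$ if $E\chi(\xi)\le E\chi(\xi')$ for all convex $\chi$. We use two standard facts [13, Section 3.A].

- This order is preserved under sums of independent variables.
- If $\xi$ and $\xi'$ have the same finite mean, and $P(\xi>t)-P(\xi'>t)$ is first nonnegative and then nonpositive, then $\xi\le_{\rm cx}\xi'$.

**Lemma 3.** *For each $\delta\ge0$ there is a randomized stopping time $\omega\ge0$ of the source process, with a geometric tail, such that*
$$
EZ_\omega=p\delta,\qquad Z_\omega\in\{\lfloor p\delta\rfloor,\lfloor p\delta\rfloor+1\},\qquad \omega+G_\gamma\le_{\rm cx}G_{\gamma+\delta}
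$$
*for every $\gamma\ge0$, where $G_\gamma$ is independent of $\omega$.*

*Proof:* First wait for $j=\lfloor p\delta\rfloor$ source changes. Then wait for one more change, but for at most $\tau$ slots. Here $\tau$ is an independent variable supported on two consecutive nonnegative integers, chosen so that $E[1-(1-p)^\tau]=p\delta-j$, with $0^0=1$. Such a choice exists because $0\le p\delta-j<1$. The first two claims follow, and Wald's identity gives $E\omega=\delta$.

Call a nonnegative integer variable $\xi$ *IFR* if $P(\xi>t)/P(\xi\ge t)$ is nonincreasing in $t$, with $0/0=0$. For a geometric variable this ratio is constant. Hence, for an IFR variable of positive mean, $P(\xi>t)/P(G_{E\xi}>t)$ starts from $1$ at $t=-1$ and is first nondecreasing and then nonincreasing. The second fact above gives $\xi\le_{\rm cx}G_{E\xi}$. This is trivial when the mean is zero.

The time $\Gamma$ to the next source change has the ratios $1,1-p,1-p,\dots$, so it is IFR. So is $\tau$. The ratios of $\min\{\Gamma,\tau\}$ are the products of those of $\Gamma$ and $\tau$, so it is IFR as well. Thus $\omega+G_\gamma$ is dominated in the convex order by a sum of independent geometric variables of total mean $\gamma+\delta$.

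Finally, the mass function of a sum of two independent geometric variables is proportional to $h_t=\sum_{i=0}^t\rho_1^i\rho_2^{t-i}$ for some $\rho_1,\rho_2\in[0,1)$. Since $h_t^2-h_{t-1}h_{t+1}=(\rho_1\rho_2)^t\ge0$, it is log-concave. Hence $\sum_{i\ge0}h_{t+i}/h_t$ is nonincreasing, which means that the sum is IFR. Merging the geometric summands two at a time proves the last claim. ∎

**Upper bound in (5).** The fractions in (5) are at least $1$ and tend to $1$ as $n\to\infty$, so the maximum exists.

In $\mathcal P(m)$, use the rule $\tilde\sigma=\sigma_d+\omega$. Here $\omega$ comes from Lemma 3 with $\delta=d-m$, applied to the source process from slot $\sigma_d$ onwards. Put $N=Z_{\sigma_d}$ and $\tilde N=Z_{\tilde\sigma}$. Since $\Lambda$ is affine between consecutive integers,
$$
E[\tilde N\mid N]+p(m-1)=N+y,\qquad E[\Lambda(\tilde N)\mid N]=\Lambda(N+u). \tag{13}
$$

Let $b^+$ be the final battery level under $\sigma_d$ in $\mathcal P(d)$, and let $\tilde b^+$ be the one under $\tilde\sigma$ in $\mathcal P(m)$. Condition on the inputs before slot $\sigma_d$, and write $b'=b(\sigma_d)\ge1$. If the update comes $n$ slots later, the final level is $\min\{B,b'+S_n\}-1$, where $S_n$ is binomial with parameters $(n,\beta)$.

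By Lemma 1(a), the function $\chi(i)=W_d(\min\{B,b'+i\}-1,0)$ is convex. So is $n\mapsto E\chi(S_n)$, whose second difference is
$$
\beta^2E\big[\chi(S_n+2)-2\chi(S_n+1)+\chi(S_n)\big].
$$
The two waiting times are $G_{d-1}$ and $\omega+G_{m-1}$, and both are independent of the energy arrivals from slot $\sigma_d$ onwards. Lemma 3 therefore gives $E\,W_d(\tilde b^+,0)\le E\,W_d(b^+,0)$. Inserting this into the equality case of (11) for $\mathcal P(d)$, we obtain, for every $b$,
$$
pW_d(b,0)\ge E\big[\Lambda(N)-A(d)(N+y)\big]+p\,E\,W_d(\tilde b^+,0).
$$

Average this inequality over a stationary law of $b\mapsto\tilde b^+$. Apply (12) and (13) to $\tilde\sigma$ with the same law. The results are
$$
A(d)\ge\frac{\bar E\,\Lambda(N)}{\bar E(N+y)},\qquad A(m)\le\frac{\bar E\,\Lambda(N+u)}{\bar E(N+y)}.
$$
Since $N$ is a positive integer, the definition of $R$ and Theorem 2 give
$$
J_{\rm an}\le\frac{\bar E[\Lambda(N+u)+pd(N+y)]}{\bar E(N+y)}
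\le R\,\frac{\bar E[\Lambda(N)+pd(N+y)]}{\bar E(N+y)}
\le R\,(pd+A(d))\le R\,J_{\rm in}.
$$

The reverse inequality needs one more lemma. Its first part is the analogue, for random requests, of the rate-constrained optimum in [4].

**Lemma 4.** *(a) If $p/\beta\ge p(s-1)$, then for every $B$,*
$$
A(s)\ge\frac\beta p\,\Lambda\Big(\frac p\beta-p(s-1)\Big).
$$
*(b) If $s>1$ and $p/\beta=n+p(s-1)$ for an integer $n\ge1$, then $A(s)\to(\beta/p)\Lambda(n)$ as $B\to\infty$.*

*Proof:* Let $\xi$ be the number of energy arrivals in a cycle. Then $b^+=\min\{B,b+\xi\}-1$, and Wald's identity gives $E\xi=(\beta/p)(EN+p(s-1))$.

(a) Under $\sigma_s$, stationarity forces $\bar E\xi\ge1$, so $\bar EN\ge p/\beta-p(s-1)$. The claim follows from the equality in (12), Jensen's inequality, and the fact that $\Lambda(x)/(x+p(s-1))$ is nondecreasing in $x>0$.

(b) Use the rule $\sigma=\min\{t\ge1:Z_t\ge n,\ b(t)\ge1\}$. The law of $(N,\xi)$ depends only on whether $b=0$, and not on $B$. If $b\ge1$, then $N=n$ and $E\xi=1$. If $b=0$, then $\xi\ge1$, and $E\xi=1+\eta$ with $\eta>0$ because $s>1$.

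The deficit $i=B-1-b$ evolves as $i^+=\max\{i+1-\xi,0\}$. Hence
$$
(i^+)^2-i^2\le2i(1-\xi)+(1-\xi)^2 .
$$
Taking stationary means gives $2(B-1)\eta\,\bar P(b=0)\le\bar E(1-\xi)^2$, and the right side is bounded in $B$. So $\bar P(b=0)\to0$, and the right side of (12) tends to $(\beta/p)\Lambda(n)$. Part (a) is the matching lower bound. ∎

**Lower bound in (5).** If $m=d$, then $R=1$, and $J_{\rm an}\ge J_{\rm in}$ suffices. Otherwise, let $n$ attain the maximum in (5). Take the network (10) and $\beta=p/(n+y)$, which lies in $(0,1)$. By Theorem 2 and Lemma 4,
$$
J_{\rm an}\ge pd+\frac{\Lambda(n+u)}{n+y},\qquad \lim_{B\to\infty}J_{\rm in}=pd+\frac{\Lambda(n)}{n+y}.
$$
The quotient of the right sides is $R$. ∎

## Appendix F: Proof of Corollary 1

*The bound.* For integer $n$, we have $\Lambda(n+x)=\Lambda(n)+nx+\Lambda(x)$. Indeed, the two sides agree at integer $x$ and are affine in between. If $y=0$, then $R=1$. Otherwise, $u\le y\le v$ gives
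$$
R-1\le\max_{n\ge1}\Big(n+\frac{\Lambda(y)}y\Big)\frac{y}{\Lambda(n)+nv+vy}\le R^*(v)-1,
$$
because both factors are nondecreasing in $y$.

*Case 1: $v\le1$.* Here $\Lambda(v)=0$, and the term $n=1$ in the definition of $R^*$ equals $1/(1+v)\ge\frac12$. For $n\ge2$, we have $\Lambda(n)+v^2\ge n^2/4+v^2\ge nv$, so the term is at most $\frac12$. Thus $R^*(v)=(2+v)/(1+v)$. This is below $2$, and it is below $\varphi$ exactly when $v>1/\varphi$.

*Case 2: $v\ge1$.* We have $\Lambda(v)\le\frac12v(v-1)+\frac18=\frac12(v-\frac12)^2$. Using $\varphi^2=\varphi+1$,
$$
2\big[\Lambda(n)+nv+v^2-\varphi\,(nv+\Lambda(v))\big]\ge\Big(n-\frac v\varphi-\frac12\Big)^2+v-\frac{\varphi^2}4>0 .
$$
Hence $R^*(v)<1+1/\varphi=\varphi$. For $n=\lceil v/\varphi\rceil$, the term in $R^*$ tends, as $v\to\infty$, to
$$
\frac{\varphi^{-1}+\frac12}{\frac12\varphi^{-2}+\varphi^{-1}+1}=\frac1\varphi .
$$

*Sharpness on rings.* Fix $v>0$ and an integer $n$ attaining $R^*(v)$. For small $\varepsilon>0$, take a ring of $K=\lceil\varepsilon^{-1/2}\rceil$ equally weighted nodes with
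$$
q_1=\varepsilon,\qquad q_K=\tfrac12,\qquad q_k=\varepsilon^2\ \ (1<k<K),\qquad \lambda_1=\varepsilon^2,\qquad \lambda_k=\tfrac12\ \ (k\ge2).
$$
Let $p=v\varepsilon$ and $\beta=p/(n+v-p)$.

A version enters the set $\{1,\dots,K-1\}$ with probability at most $\varepsilon+K\varepsilon^2$ per slot. So $d_k\ge1/(\varepsilon+K\varepsilon^2)$ for $k<K$. The route through node 1 gives $d_k\le1/\varepsilon+2K$ for all $k$. Therefore $pd\to v$ as $\varepsilon\to0$. Since $m\le2$, Theorem 2(a) and Lemma 4(a) give, for every $B$,
$$
J_{\rm an}\ge pd+\frac{\Lambda(n+v-pm)}{n+v-p}\longrightarrow v+\frac{\Lambda(n+v)}{n+v}.
$$

To bound $J_{\rm in}$, start with all ages equal to zero. Apply $\theta^{(1/\varepsilon)}$ to the requests of node 1, and never update otherwise. Then $\Delta_1=\Delta_C$ at all times, and this age evolves as in a one-node network with request probability $\varepsilon$. By Theorem 2(a), its average is $v+A(1/\varepsilon)$. For $k\ge2$, causality gives
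$$
E\Delta_k(t+1)\le p+\tfrac12E\Delta_{k-1}(t)+\tfrac12E\Delta_k(t).
$$
Summing over $t$ shows that the average age of node $k$ exceeds that of node $k-1$ by at most $2p$.

By Lemma 4(b), we can choose $B$ so large that $A(1/\varepsilon)\le\Lambda(n)/(n+v-p)+\varepsilon$. Then
$$
J_{\rm in}\le v+\frac{\Lambda(n)}{n+v-p}+\varepsilon+2Kp\longrightarrow v+\frac{\Lambda(n)}{n+v}.
$$
The quotient of the two limits is $R^*(v)$. Letting $v\to0$ and $v\to\infty$ shows that the constants $2$ and $\varphi$ are best possible. ∎
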